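# When Is Risk-Sensitive Policy Gradient Efficient? A Sharp Iteration Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods with an exponential utility sometimes learn faster than risk-neutral ones. We compare the two on a common task, finding a policy with near-optimal expected return, and locate the threshold at which risk sensitivity helps. Consider horizon $H$, $A$ actions, a uniform initial policy, and environment noise $\sigma$. With a risk-seeking parameter $\beta>0$, plain gradient ascent is globally optimal to within $H\log A/\beta+\beta\sigma^2/2+\delta$ after $\mathcal O(\delta^{-2})$ iterations. This holds for smooth policy classes with compatible function approximation, without regularization, Fisher non-degeneracy, or a distribution mismatch coefficient. Both terms are sharp, including their constants: improving the accuracy by any fixed percentage can take a tower of exponentials of height $\Omega(H)$. The best $\beta$ gives accuracy $\sigma\sqrt{2H\log A}$, and the same barrier holds for every monotone utility and every adaptive risk schedule. Risk-neutral and risk-averse parameters can need tower time even without noise. We also give a sampled version. In deterministic environments it learns to match the best of $N$ draws from its initial policy, in a number of iterations polylogarithmic in $N$.

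## 1 Introduction

Reinforcement Learning (RL) usually maximizes expected return. Risk-sensitive RL applies a utility to the return first, most often the exponential utility $e^{\beta R}/\beta$ (Howard and Matheson 1972). Negative $\beta$ is risk-averse and positive $\beta$ is risk-seeking. The utility is meant to change which policies are preferred, but it also changes the landscape that a gradient method must climb.

Liu et al. (2024) asked whether this second effect can lower the iteration complexity of REINFORCE. They gave an $\mathcal O(\epsilon^{-2})$ bound for reaching a first-order stationary point (FOSP), reported faster learning in experiments, and proposed a range of favorable $\beta$. Their theoretical comparison assumes that $e^{|\beta|x}/(|\beta|x)<1$, where $x$ is the discounted sum of absolute rewards. That ratio is always at least $e$, so the comparison does not settle the question. Moreover, a FOSP can be a poor policy, and risk-neutral policy gradient can stay near such points for doubly exponential time (Li et al. 2023). We therefore ask: *For which risk attitudes, and in which environments, does policy gradient find a policy with near-optimal expected return in polynomially many iterations?*

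We answer this question in the worst case, including the leading constant. Table 1 places the answer among earlier results. Throughout, $\mathrm{tow}(0)=1$ and $\mathrm{tow}(m+1)=2^{\mathrm{tow}(m)}$.

| Reference | Type | Guarantee | Iterations |
|---|---|---|---|
| Yuan et al. (2022) | RN | $\epsilon$-FOSP | $\mathcal O(\epsilon^{-2})$ |
| Liu et al. (2024) | RS | $\epsilon$-FOSP | $\mathcal O(\epsilon^{-2})$ |
| Li et al. (2023) | RN | Global, constant error | $\ge S^{2^{\Omega(1/(1-\gamma))}}$ |
| Theorem 1 | RS, best $\beta$ | Global, error $\sigma\sqrt{2H\log A}+\delta$ | $\mathcal O(SAH\log A/\delta^2)$ |
| Theorem 3 | Any monotone utility | Global, error $0.99\,\sigma\sqrt{2H\log A}$ | $\ge\mathrm{tow}(\Omega(H))$ |

**Table 1: Iteration complexity with exact gradients.** RN is risk-neutral and RS is risk-sensitive. The last three rows concern tabular softmax policies with $S$ states. Li et al. use discount $\gamma$ and a uniform start state, whereas Theorem 3 uses a fixed start state.

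Our contributions are as follows.

- **Stationarity implies global optimality.** Every approximate FOSP that gradient ascent reaches on the risk-seeking objective is near-optimal in expected return. This covers stochastic transitions and general policy classes (Theorem 1).
- **A sampled guarantee.** Risk-seeking REINFORCE with groups of $N$ trajectories competes with best-of-$N$ sampling from its initial policy (Theorem 2).
- **The exact threshold.** We determine the window of $\beta$ in which convergence is polynomial. When the window is empty, no other monotone utility helps (Theorem 3 and Corollary 1).

## 2 Related Work

### 2.1 Risk-Sensitive Reinforcement Learning

Policy gradients for exponential utility appear in Nass et al. (2019), Noorani and Baras (2021), and Granados and Pacheco (2026). The idea that risk seeking acts as optimism and avoids poor solutions is also known. Sinha et al. (2026) use it in decentralized control and prove convergence to a local optimum.

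The closest work is Jiang et al. (2025), who train language models with the objective (3) below. They prove that in a bandit, for large enough $\beta$, one gradient step raises the probability of the best action. Štrupl et al. (2022) prove global convergence of reward-weighted regression, which reweights the whole policy exactly at each iteration. In continuous optimization, exponential tilting gives semi-global guarantees for Gaussian search through the Laplace principle (Fiedler and Borghi 2026). To our knowledge, no earlier work gives a polynomial global bound for plain risk-seeking gradient ascent in MDPs, or a threshold in $\beta$.

### 2.2 Iteration Complexity and Convergence Analysis

Global rates for unregularized softmax policy gradient involve a distribution mismatch coefficient and the smallest probability ever given to an optimal action (Mei et al. 2020). Regularization or natural gradients remove the second dependence (Agarwal et al. 2021). For general policy classes, standard global results add Fisher non-degeneracy to compatible approximation (Yuan et al. 2022).

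Huang et al. (2026) show that REINFORCE can destroy its initial policy's coverage of good responses, and they prevent this by repeatedly resetting a KL reference. Theorem 2 gives a guarantee of the same kind with no regularizer or reference.

Our hard instance combines a combination lock (Kakade and Langford 2002) with a cascade of delays in the spirit of Li et al. (2023). We also use the elementary fact that all utilities are affine on two-valued returns, noted for example by de Vries et al. (2026).

## 3 Preliminaries

### 3.1 Markov Decision Process (MDP)

We consider a finite MDP with $S$ states, $A\ge2$ actions, horizon $H$, and an arbitrary distribution of the initial state $s_1$. States include the time index, so discounting can be absorbed into the rewards. Transitions and rewards may be random, and rewards have finite exponential moments. A trajectory $\tau$ has return $R=\sum_{h=1}^H r_h$.

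For a policy $\pi$, let $V^\pi$ and $Q^\pi$ be the risk-neutral value functions, which we assume take values in $[0,1]$. Write $J(\pi)=\mathbb E_\pi[R]$ and $J^*=\max_\pi J(\pi)$. Following Pan and Schölkopf (2024), we split the return into *skill* $\Gamma$ and *luck* $\xi$:

$$
R=V^\pi(s_1)+\Gamma+\xi, \tag{1}
$$

$$
\Gamma=\sum_h\big(Q^\pi(s_h,a_h)-V^\pi(s_h)\big),\qquad 
\xi=\sum_h\big(r_h+V^\pi(s_{h+1})-Q^\pi(s_h,a_h)\big).
$$

Here $V^\pi(s_{H+1})=0$. Under $\pi$, both $\Gamma$ and $\xi$ have mean zero given $s_1$. We also write $\mathrm{KL}(\pi\|\pi')=\mathbb E_\pi\sum_h\log\frac{\pi(a_h|s_h)}{\pi'(a_h|s_h)}$.

### 3.2 Risk-Neutral REINFORCE Algorithm

Let $\pi_\theta$ be a family of positive policies, twice continuously differentiable in $\theta\in\mathbb R^d$. Write $p_\theta$ for the trajectory law, $J(\theta)=J(\pi_\theta)$, and $\pi_0=\pi_{\theta_0}$. The score is $\psi=\sum_h\nabla\log\pi_\theta(a_h|s_h)$. REINFORCE (Williams 1992) follows $\nabla J=\mathbb E[R\psi]$.

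**Assumption 1 (Smooth policies).** For all $\theta$ and $\tau$, we have $\|\psi\|\le G$ and $\nabla\psi\succeq-LI$.

**Assumption 2 (Compatible approximation).** For each $\theta$ there is a vector $w_\theta$ with $\|w_\theta\|\le B$ whose residual $\zeta=\Gamma-w_\theta^\top\psi$ satisfies $\mathbb E_{p_\theta}[\zeta^2]\le\epsilon_p^2$ and $\mathbb E_{q_\theta}|\zeta|\le\epsilon_q$. Here $q_\theta$ is the tilted law in (4).

This is the compatible approximation of the *risk-neutral* advantage (Sutton et al. 1999), with bounded coefficients. Theorem 1 uses only $\epsilon_q$, and Theorem 2 uses only $\epsilon_p$. Both errors vanish in two standard cases.

- **Tabular softmax.** Take $w_\theta=Q^{\pi_\theta}-V^{\pi_\theta}$. Then $B=\sqrt{SA}$. Since no state is visited twice, $G=\sqrt{2H}$ and $L=1/2$.
- **Log-linear policies.** Suppose $\|\phi\|\le1$ and $Q^{\pi_\theta}(s,a)=w_\theta^\top\phi(s,a)+b_\theta(s)$ with $\|w_\theta\|\le B$. Then $G=2H$ and $L=H$.

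## 4 Risk-Sensitive REINFORCE Algorithm

The exponential-utility objective is

$$
J_\beta(\theta)=\mathbb E_{p_\theta}\big[e^{\beta R}/\beta\big]. \tag{2}
$$

For $\beta>0$ we ascend its logarithmic form:

$$
\Phi(\theta)=\mathbb E_{s_1}\log W_\theta(s_1),\qquad W_\theta(s_1)=\mathbb E_{p_\theta}[e^{\beta R}\mid s_1],\qquad \theta_{t+1}=\theta_t+\eta\nabla\Phi(\theta_t). \tag{3}
$$

Differentiating gives

$$
\nabla\Phi(\theta)=\mathbb E_{q_\theta}[\psi],\qquad \frac{dq_\theta}{dp_\theta}=\frac{e^{\beta R}}{W_\theta(s_1)}. \tag{4}
$$

With a fixed start state, (3) is gradient ascent on $J_\beta$ with step size $\eta/J_\beta(\theta_t)$. In a known tabular MDP, (4) is computed by one backward and one forward pass, like $\nabla J$. Liu et al. (2024) exponentiate the rewards-to-go instead of $R$. Their expected update agrees with $\nabla J_\beta$ when the only reward comes at the end of the episode, as in our lower bounds.

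For the sampled algorithm, draw $s_1$ and then $N\ge3$ independent trajectories from $s_1$. Update

$$
\theta_{t+1}=\theta_t+\eta\sum_{i=1}^N\ell_i\psi_i,\qquad \ell_i=-\log(1-\omega_i),\qquad \omega_i=\frac{e^{\beta R_i}}{\sum_je^{\beta R_j}}. \tag{5}
$$

This is stochastic gradient ascent on $\Phi_N(\theta)=\mathbb E\log\frac1N\sum_ie^{\beta R_i}$. The multi-sample objective is that of Burda et al. (2016), and was brought to RL by Maddison et al. (2017). The leave-one-out baseline follows Mnih and Rezende (2016).

A risk-seeking learner can mistake luck for skill, so we need a measure of luck.

**Assumption 3 (Noise level).** For all $\theta$, $s_1$ and $\lambda\in\mathbb R$, we have $\mathbb E_{p_\theta}[e^{\lambda\xi}\mid s_1]\le e^{\lambda^2\sigma^2/2}$.

Every MDP with bounded rewards satisfies this for some $\sigma$. If transitions and rewards are deterministic, then $\sigma=0$, however random the policy and the initial state are.

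## 5 Iteration Complexity Comparison

### 5.1 A Motivating Example

Consider a deterministic bandit with a uniform initial policy. Here $\nabla\Phi=q_\theta-\pi_\theta$, so the plateaus lie near policies concentrated on arms of a single reward $r$. On such a plateau, $\Phi/\beta\approx r$. But $\Phi/\beta$ starts above $J^*-\log A/\beta$ and only increases. Every poor plateau therefore lies below the starting point. The risk-neutral objective starts at the average reward and has no such protection.

The example raises two questions. (1) **Generality:** does the effect survive long horizons, noise, shared parameters, and sampling? (2) **Choice of risk attitude:** which $\beta$ produce it, and can another utility do better?

### 5.2 Risk-Sensitive REINFORCE Iteration Complexity

The next two theorems answer Question (1). All proofs are in the Appendix.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Run (3) with $\beta>0$ and $0<\eta\le1/L$, and let $\delta_0=\sup\Phi-\Phi(\theta_0)$. For every policy $\pi$, inside the class or not, and every $t$,*

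$$
J(\pi)-J(\theta_t)\le\frac{\mathrm{KL}(\pi\|\pi_0)}{\beta}+\frac{\beta\sigma^2}{2}+\epsilon_q+B\|\nabla\Phi(\theta_t)\|. \tag{6}
$$

*Moreover, $\frac1T\sum_{t<T}\|\nabla\Phi(\theta_t)\|^2\le 2\delta_0/(\eta T)$, and $\delta_0\le H\log\big(1/\min_{s,a}\pi_0(a|s)\big)$.*

*In particular, for tabular softmax policies with $\theta_0=0$ and $\eta=1$,*

$$
\frac1T\sum_{t<T}\big(J^*-J(\theta_t)\big)\le\epsilon_\beta+\sqrt{\frac{2SAH\log A}{T}},\qquad \epsilon_\beta:=\frac{H\log A}{\beta}+\frac{\beta\sigma^2}2. \tag{7}
$$

Thus the familiar inverse-square bound for a FOSP becomes a bound for global optimality. The initial probability of optimal behavior enters only through its logarithm. When $\sigma=0$, any accuracy $\epsilon$ is reached by taking $\beta\ge2H\log A/\epsilon$, and the iteration count does not grow with $\beta$.

For the sampled algorithm, let $J^{\mathrm{best}}_N=\mathbb E\max_{i\le N}R_i$, where the $N$ trajectories are drawn from $\pi_0$ with a common initial state.

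**Theorem 2.** *Suppose Assumptions 1–3 hold and $R\in[0,1]$ almost surely. Let $\beta>0$ and $M=(\beta+3)^3G^2(L+2G^2)$, and run (5) with $\eta=(MT)^{-1/2}$. Then*

$$
J^{\mathrm{best}}_N-\frac1T\sum_{t<T}\mathbb E J(\theta_t)\le\frac{\log N+4}{\beta}+8\beta\sigma^2\log(eN)+(\beta+3)\sqrt N\epsilon_p+B\Big(\frac{(\beta+3)^2M}{T}\Big)^{1/4}.
$$

For example, take a deterministic MDP with $\epsilon_p=0$. Let $p(s_1)$ be the probability that $\pi_0$ produces an optimal trajectory from $s_1$, and let $C=\mathbb E[1/p(s_1)]$. This is the response coverage of Huang et al. (2026), and $J^*-J_N^{\mathrm{best}}\le\mathbb E(1-p(s_1))^N\le C/N$.

Choose $N=\lceil3C/\epsilon\rceil$ and $\beta=3(\log N+4)/\epsilon$. The expected error is then at most $\epsilon$ after $\mathrm{poly}(B,G,L,1/\epsilon,\log C)$ iterations. The total number of trajectories is linear in $C$ up to logarithms.

### 5.3 Characterizing the Relative Performance

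To answer Question (2), we use tabular softmax policies with $\theta_0=0$ and a fixed start state. A *utility-weighted method* is any sequence

$$
\theta_{t+1}=\theta_t+\mathbb E_{p_{\theta_t}}[u_t(R)\,\psi],\qquad \|\theta_{t+1}-\theta_t\|_\infty\le1, \tag{8}
$$

where each $u_t$ is nondecreasing. The function $u_t$ absorbs the step size and any baseline. It may depend arbitrarily on time, on the past, and on the MDP.

This class contains exact gradient ascent with bounded steps on expected utilities, CVaR, optimized certainty equivalents, and best-of-$N$ objectives, with any annealing of the risk level. It also contains the algorithm in (7). We say that a method *has risk parameter* $\beta$ if every $u_t$ is a constant plus a nonnegative multiple of

$$
v_\beta(r)=(e^{\beta r}-1)/\beta,\qquad v_0(r)=r.
$$

**Theorem 3.** *Let $1\le m<H$, $\sigma\ge0$ and $g\in(0,1]$, and suppose that*

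$$
\Lambda:=(H-m)\log A-\log(256H^3)>0.
$$

*In each case below there is an MDP with deterministic transitions, at most $2H$ states, and noise level at most $\sigma$, on which every method of the stated kind satisfies*

$$
J^*-J(\theta_t)\ge(1-2/H)\,g\qquad\text{for all }t\le\mathrm{tow}(m).
$$

*(a) All utility-weighted methods, if $g\le\sigma\sqrt{2\Lambda}$.*

*(b) Methods with a given risk parameter $\beta>0$, if $g\le\Lambda/\beta+\beta\sigma^2/2$.*

*(c) Methods with a given risk parameter $\beta\le0$, for every $g$, even if $\sigma=0$.*

The upper and lower bounds meet.

**Corollary 1 (Sharp threshold).** *Fix $A$ and $\epsilon,\kappa\in(0,1)$. For all sufficiently large $H$, the following hold for every $\sigma$ and $\beta$.*

1. *If $\beta>0$ and $\epsilon_\beta\le(1-\kappa)\epsilon$, then (3) finds an $\epsilon$-optimal policy in every MDP of noise level $\sigma$ within $\lceil2SAH\log A/(\kappa\epsilon)^2\rceil$ iterations.*
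2. *If $\beta\le0$ or $\epsilon_\beta\ge(1+\kappa)\epsilon$, then on some such MDP every method with risk parameter $\beta$ needs more than $\mathrm{tow}(\lfloor\kappa H/4\rfloor)$ iterations.*
3. *If $\sigma\sqrt{2H\log A}\ge(1+\kappa)\epsilon$, then the same lower bound holds for all utility-weighted methods.*

Solving $\epsilon_\beta<\epsilon$ gives the window of efficient risk parameters:

$$
\frac{\epsilon-\sqrt{\epsilon^2-2\sigma^2H\log A}}{\sigma^2}<\beta<\frac{\epsilon+\sqrt{\epsilon^2-2\sigma^2H\log A}}{\sigma^2}.
$$

For $\sigma=0$ it is $\beta>H\log A/\epsilon$. Below the window, rare good trajectories receive too little weight. Above it, lucky trajectories receive too much.

The window is nonempty exactly when $\epsilon>\sigma\sqrt{2H\log A}$. By part 3, the exponential utility with the constant parameter $\beta=\sqrt{2H\log A}/\sigma$ attains, to leading order, the best accuracy that any utility-weighted method can guarantee in polynomial time.

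## 6 Conclusions

Risk sensitivity can reduce the worst-case iteration complexity of policy gradient from at least a tower of exponentials to a polynomial. The gain comes from risk seeking, and it occurs inside an explicit window of $\beta$. The window closes at accuracy $\sigma\sqrt{2H\log A}$, where every other monotone weighting of returns fails as well.

**Limitations and Future Work.** The lower bounds concern exact updates with bounded steps. They do not cover natural gradients, Adam, entropy bonuses, or sampling noise. They are therefore consistent with the risk-averse speedups that Liu et al. (2024) observed with sampled gradients and Adam. We report no experiments. Theorem 1 counts exact gradients, and the sampled version can need groups of size exponential in $H$ when the initial policy is uniform. We do not claim that the rate or the noise term in Theorem 2 is sharp. A natural next step is to use a critic to remove luck from the exponent, which leaves the class (8) and might pass the barrier.

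# Appendix

## A Proof of Theorem 1

The main step is that the gradient controls how far the risk-seeking value exceeds the expected return.

**Lemma 1.** *For every $\theta$,*

$$
\Phi(\theta)/\beta-J(\theta)\le\beta\sigma^2/2+\epsilon_q+B\|\nabla\Phi(\theta)\|.
$$

*Proof.* Condition on $s_1$, and write $W=W_\theta(s_1)$ and $V=V^{\pi_\theta}(s_1)$. By Assumption 3, the change of measure (4), the decomposition (1), and Jensen's inequality,

$$
e^{\beta^2\sigma^2/2}\ge\mathbb E_{p_\theta}[e^{\beta\xi}]=W\,\mathbb E_{q_\theta}[e^{\beta(\xi-R)}]=We^{-\beta V}\,\mathbb E_{q_\theta}[e^{-\beta\Gamma}]\ge We^{-\beta V-\beta\mathbb E_{q_\theta}[\Gamma]}.
$$

Take logarithms and average over $s_1$, which has the same law under $p_\theta$ and $q_\theta$. This gives

$$
\Phi(\theta)/\beta-J(\theta)\le\beta\sigma^2/2+\mathbb E_{q_\theta}[\Gamma].
$$

By (4) and Assumption 2, $\mathbb E_{q_\theta}[\Gamma]=w_\theta^\top\nabla\Phi+\mathbb E_{q_\theta}[\zeta]\le B\|\nabla\Phi\|+\epsilon_q$. ∎

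Next we show that $\Phi$ increases along the iterates. By Assumption 1, the function $\sum_h\log\pi_\theta(a_h|s_h)+\frac L2\|\theta\|^2$ is convex for each state-action sequence. The function $\log W_\theta(s_1)+\frac L2\|\theta\|^2$ is a weighted log-sum-exp of these, with weights independent of $\theta$. It is therefore convex, and so is $\Phi+\frac L2\|\theta\|^2$. Consequently,

$$
\Phi(\theta_{t+1})\ge\Phi(\theta_t)+\Big(\eta-\frac{L\eta^2}2\Big)\|\nabla\Phi(\theta_t)\|^2\ge\Phi(\theta_t)+\frac\eta2\|\nabla\Phi(\theta_t)\|^2.
$$

Summing over $t<T$ gives the stated bound on the gradients.

For any policy $\pi$, a change of measure and Jensen's inequality give

$$
\log W_{\theta_0}(s_1)\ge\log\mathbb E_\pi\Big[e^{\beta R}\prod_h\frac{\pi_0(a_h|s_h)}{\pi(a_h|s_h)}\,\Big|\,s_1\Big]\ge\mathbb E_\pi\Big[\beta R-\sum_h\log\frac{\pi(a_h|s_h)}{\pi_0(a_h|s_h)}\,\Big|\,s_1\Big].
$$

Hence $\Phi(\theta_t)\ge\Phi(\theta_0)\ge\beta J(\pi)-\mathrm{KL}(\pi\|\pi_0)$. Together with Lemma 1, this proves (6).

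For every $\theta$ we have $p_{\theta_0}\ge(\min\pi_0)^Hp_\theta$, so $W_{\theta_0}\ge(\min\pi_0)^HW_\theta$. This gives the bound on $\delta_0$.

For a uniform tabular start, both $\delta_0$ and $\mathrm{KL}(\pi\|\pi_0)$ are at most $H\log A$. Also $B=\sqrt{SA}$ and $\epsilon_q=0$. Averaging (6) and applying Cauchy–Schwarz gives (7). ∎

## B Proof of Theorem 2

Let $Z_i=e^{\beta R_i}\in[1,e^\beta]$, $Y=\sum_iZ_i$, and $f=\log(Y/N)\in[0,\beta]$. Write $Y_{-i}$ and $Y_{-ij}$ for the sums with the indicated terms removed. Then $\Phi_N=\mathbb Ef$ and $\ell_i=\log Y-\log Y_{-i}$.

**Lemma 2.** *The vector $\widehat g=\sum_i\ell_i\psi_i$ satisfies $\mathbb E\widehat g=\nabla\Phi_N$ and $\|\widehat g\|\le(\beta+3)G$. Also $\nabla^2\Phi_N\succeq-(\beta+3)(L+2G^2)I$.*

*Proof.* Differentiating the product law of the $N$ trajectories gives

$$
\nabla\Phi_N=\sum_i\mathbb E[f\psi_i],\qquad 
\nabla^2\Phi_N=\sum_i\mathbb E[f(\psi_i\psi_i^\top+\nabla\psi_i)]+\sum_{i\ne j}\mathbb E[f\psi_i\psi_j^\top].
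$$

Given $s_1$, the trajectories are independent, and both $\psi_i$ and $\psi_i\psi_i^\top+\nabla\psi_i$ have mean zero. We may therefore replace $f$ by $\ell_i$ in the single sums. In the double sum we may replace it by

$$
\ell_{ij}=\log\frac{Y\,Y_{-ij}}{Y_{-i}Y_{-j}}=-\log\Big(1+\frac{Z_iZ_j}{Y\,Y_{-ij}}\Big).
$$

To bound these weights, order the samples so that $Z_1\ge Z_2\ge\cdots$. For $i\ge2$ we have $\omega_i\le1/2$, and so $\ell_i\le2\omega_i$. Thus

$$
\ell_1\le\log(1+e^\beta)\le\beta+1,\qquad \sum_{i\ge2}\ell_i\le2. \tag{9}
$$

Since $N\ge3$, we also have $|\ell_{12}|\le\log(1+e^\beta)\le\beta+1$. If $i<j$ and $j\ge3$, then $Y_{-ij}\ge Y_{-1}-Z_j\ge Y_{-1}/2$. These pairs contribute at most $\sum_i\sum_{j\ge3}2Z_iZ_j/(YY_{-1})\le2$.

Hence $\sum_i\ell_i\le\beta+3$ and $\sum_{i\ne j}|\ell_{ij}|\le2(\beta+3)$. The claims follow from Assumption 1 and $\ell_i\ge0$. ∎

The next lemma is the analogue of Lemma 1 for finite groups.

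**Lemma 3.** *For every $\theta$,*

$$
\frac{\Phi_N(\theta)}\beta-J(\theta)\le\frac{13}{4\beta}+8\beta\sigma^2\log(eN)+(\beta+3)\sqrt N\epsilon_p+B\|\nabla\Phi_N(\theta)\|.
$$

*Proof.* We bound $I=\sum_i\mathbb E[f\Gamma_i]$ from both sides. Each $\Gamma_i$ has mean zero given $s_1$, so $I=\mathbb E\sum_i\ell_i\Gamma_i$. By Lemma 2, (9), and $\mathbb E\max_i|\zeta_i|\le\sqrt N\epsilon_p$,

$$
I=w_\theta^\top\nabla\Phi_N+\mathbb E\sum_i\ell_i\zeta_i\le B\|\nabla\Phi_N\|+(\beta+3)\sqrt N\epsilon_p. \tag{10}
$$

For the lower bound, draw independent copies $\tau_i'$ from the same $s_1$. Let $f^{(i)}$ be $f$ with $\tau_i$ replaced by $\tau_i'$. Define

$$
D_i=(f-f^{(i)})_+,\qquad \Delta_i=R_i-R_i',\qquad \nu=\max_i(\xi_i-\xi_i')_+.
$$

By the exchangeability of $\tau_i$ and $\tau_i'$, and then by (1),

$$
\mathbb E[f\Gamma_i]=\tfrac12\mathbb E[(f-f^{(i)})(\Gamma_i-\Gamma_i')]=\mathbb E[D_i(\Gamma_i-\Gamma_i')]\ge\mathbb E[D_i(\Delta_i-\nu)].
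$$

If $\Delta_i\le0$, then $D_i=0$. Otherwise $D_i=-\log\big(1-\omega_i(1-e^{-\beta\Delta_i})\big)$, and so

$$
\omega_i(1-e^{-\beta\Delta_i})\le D_i\le\min\{\beta\Delta_i,\ell_i\}.
$$

We split the indices into two groups.

- If $\Delta_i\ge\nu$, the inequality $x(1-e^{-\beta x})\ge x-1/\beta$ for $x\ge0$ gives $D_i(\Delta_i-\nu)\ge\omega_i(\Delta_i-\nu-1/\beta)$.
- If $\Delta_i<\nu$, then $D_i(\Delta_i-\nu)\ge-\nu D_i\ge-\nu D_i+\omega_i(\Delta_i-\nu-1/\beta)$. The $D_i$ in this group sum to at most $\beta\nu+2$: use $D_i\le\beta\nu$ for the largest sample, and (9) for the others.

Summing and using $3\nu\le\frac9{4\beta}+\beta\nu^2$, we obtain

$$
\sum_iD_i(\Delta_i-\nu)\ge\sum_i\omega_i\Delta_i-\frac1\beta-3\nu-\beta\nu^2\ge\sum_i\omega_i\Delta_i-\frac{13}{4\beta}-2\beta\nu^2.
$$

Now $\beta\sum_i\omega_iR_i=\log Y+\sum_i\omega_i\log\omega_i\ge f$. The copies are independent of the weights given $s_1$, so $\mathbb E\sum_i\omega_iR_i'=J(\theta)$.

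For $\sigma>0$, Assumption 3 gives $\Pr(\nu^2>x)\le Ne^{-x/(4\sigma^2)}$. Integrating yields $\mathbb E\nu^2\le4\sigma^2\log(eN)$, which also holds when $\sigma=0$. Therefore

$$
I\ge\Phi_N/\beta-J(\theta)-\frac{13}{4\beta}-8\beta\sigma^2\log(eN).
$$

Combining this with (10) proves the lemma. ∎

By Lemma 2 and the choice of $\eta$,

$$
\mathbb E\Phi_N(\theta_{t+1})\ge\mathbb E\Phi_N(\theta_t)+\eta\,\mathbb E\|\nabla\Phi_N(\theta_t)\|^2-\frac1{2T}.
$$

Since $f\ge\beta\max_iR_i-\log N$, it follows for all $t\le T$ that

$$
\mathbb E\Phi_N(\theta_t)\ge\beta J_N^{\mathrm{best}}-\log N-\tfrac12.
$$

Since $\Phi_N\in[0,\beta]$, it also follows that

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi_N(\theta_t)\|^2\le\frac{\beta+1/2}{\eta T}\le(\beta+3)\sqrt{M/T}.
$$

Insert both bounds into the average of Lemma 3 over $t<T$, and apply Cauchy–Schwarz. ∎

## C Proof of Theorem 3

All three instances are chains $s_1,\dots,s_H$. At $s_j$, one action *advances* to $s_{j+1}$ with no reward, except that advancing at $s_H$ pays the prize $g$. Each of the other $A-1$ actions *exits* and pays a random reward $X_j$. After an exit, the agent passes through dummy states, one per step, where all actions are identical and pay nothing. The update at a dummy state is zero.

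Set

$$
c_j=(m+1-j)_+,\qquad K=\frac{A^{H-m}}{256H}=H^2e^\Lambda.
$$

The last $H-m$ states will hide the prize. Each of the first $m$ states will favor its own exit, which slows learning at the next state exponentially.

**Lemma 4.** *Suppose that for every $t$ there are $\alpha_t\in\mathbb R$ and $\gamma_t\ge0$ such that*

$$
\mathbb E u_t(X_j)=\alpha_t+\gamma_tc_j\ \text{ for all }j,\qquad u_t(g)=\alpha_t+\gamma_tK. \tag{11}
$$

*Then under (8), $\pi_{\theta_t}$ reaches the prize with probability at most $2A^{-H}$ for all $t\le\mathrm{tow}(m)$.*

*Proof.* By symmetry, the exits at each state keep equal logits. Let $y_j$ be the exit logit minus the advance logit at $s_j$. The probability of advancing is $p_j=1/(1+(A-1)e^{y_j})$. Let $P_j=p_1\cdots p_j$, and define

$$
U_{H+1}=K,\qquad U_j=(1-p_j)c_j+p_jU_{j+1},\qquad d_j=c_j-U_{j+1}.
$$

By (11), the expected utility from $s_j$ is $\alpha_t+\gamma_tU_j$. The advance logit therefore changes by $-\gamma_tP_j(1-p_j)d_j$. The changes at each state sum to zero, so one iteration changes $y_j$ by

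$$
\Delta y_j=k\,P_j(1-p_j)d_j,\qquad k=\frac{A\gamma_t}{A-1}\ge0. \tag{12}
$$

The step bound in (8) gives $|\Delta y_j|\le2$.

*The last $H-m$ states.* For $j>m$ we have $d_j\le0$. Hence $y_j\le0$ and $p_j\le e^{-y_j}/A$ at all times. Let $x=-\sum_{j>m}y_j$, and let $t^*$ be the first iteration at which $x>1/2$, possibly infinite. For $t<t^*$,

$$
\prod_{j>m}p_j\le2A^{-(H-m)},\qquad U_{m+1}=K\prod_{j>m}p_j\le\frac1{128H}. \tag{13}
$$

*The first $m$ states.* For $t<t^*$, we have $d_m=1-U_{m+1}\in[1/2,1]$, and $d_j=1+p_{j+1}d_{j+1}$ for $j<m$. These numbers are positive, so $y_j\ge0$ and $p_j\le1/A\le1/2$ for $j\le m$. Together with (13), this gives $P_H\le2A^{-H}$ for $t<t^*$. It remains to show that $t^*>\mathrm{tow}(m)$, and we may assume $t^*$ is finite.

Backward induction gives $d_j\in[1/2,2]$ for $j\le m$. By (12),

$$
kP_j/4\le\Delta y_j\le2kP_j\qquad(j\le m,\ t<t^*). \tag{14}
$$

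*Comparing the increments.* For $j>m$ we have $P_jU_{j+1}=P_mU_{m+1}$. By (12)–(14),

$$
\Delta x\le HkP_mU_{m+1}\le kP_m/128\le\Delta y_m/32.
$$

Summing over $t<t^*$ shows that $y_m>16$ at time $t^*$.

For $j<m$, (14) and $p_{j+1}\le e^{-y_{j+1}}$ give $\Delta y_{j+1}\le8e^{-y_{j+1}}\Delta y_j$. Since $e^z-1\le4z$ on $[0,2]$, one iteration increases $e^{y_{j+1}}$ by at most $32\Delta y_j$. At time $t^*$, therefore,

$$
e^{y_{j+1}}\le1+32y_j.
$$

For $y\ge16$ we have $(e^y-1)/32\ge2^y$. Thus $y_j\ge2^{y_{j+1}}$ for $j=m-1,\dots,1$. Starting from $y_m>2\,\mathrm{tow}(1)$, and using $2^{2z}\ge2\cdot2^z$ for $z\ge1$, we get $y_1>2\,\mathrm{tow}(m)$. Since $y_1\le2t^*$, the lemma follows. ∎

In each case we now choose exit rewards with $0\le\mathbb EX_j\le g/H$ that satisfy (11). Then $J^*=g$ and all values lie in $[0,1]$. For $t\le\mathrm{tow}(m)$, Lemma 4 gives

$$
J^*-J(\theta_t)\ge(1-2A^{-H})(1-1/H)\,g\ge(1-2/H)\,g.
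$$

The luck is $X_j-\mathbb EX_j$ after an exit at $s_j$, and zero if the prize is reached. Assumption 3 therefore holds whenever each $X_j$ is sub-Gaussian with variance proxy at most $\sigma^2$.

**Case (a).** Let $X_j=g$ with probability $c_j/K$, and $X_j=0$ otherwise. Then (11) holds for every nondecreasing $u_t$, with $\alpha_t=u_t(0)$ and $\gamma_t=(u_t(g)-u_t(0))/K$. Also $c_j/K<e^{-\Lambda}/H$, which bounds the means.

For the noise, we use the Kearns–Saul inequality (Kearns and Saul 1998; Berend and Kontorovich 2013). It states that a Bernoulli variable $X$ with mean $a\in(0,1/2)$ satisfies

$$
\log\mathbb Ee^{\lambda(X-a)}\le\frac{(1-2a)\lambda^2}{4\log((1-a)/a)}\qquad\text{for all }\lambda\in\mathbb R.
$$

The right side is at most $\lambda^2/(4\log(1/a))$, because $-\log(1-a)\le2a\log2\le2a\log(1/a)$. So each nonconstant $X_j$ has variance proxy at most $g^2/(2\Lambda)\le\sigma^2$.

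**Case (b).** Let $g_1=\min\{g,\Lambda/\beta\}$ and $g_2=g-g_1$. By hypothesis, $g_2=\beta\bar\sigma^2/2$ for some $\bar\sigma\in[0,\sigma]$. Define $\mu_j\in[0,g_1]$ by $v_\beta(\mu_j)=v_\beta(g_1)c_j/K$. Let $X_j$ be Gaussian with mean $\mu_j$ and variance $\bar\sigma^2$. Then

$$
\mathbb Ev_\beta(X_j)=v_\beta(g_2)+e^{\beta g_2}v_\beta(g_1)\frac{c_j}K,\qquad v_\beta(g)=v_\beta(g_2)+e^{\beta g_2}v_\beta(g_1),
$$

which gives (11). Since $r\le v_\beta(r)\le re^{\beta r}$ for $r\ge0$, we have $\mu_j\le g_1e^\Lambda H/K\le g/H$.

**Case (c).** Let $X_j$ be the constant $\mu_j\in[0,g]$ defined by $v_\beta(\mu_j)=v_\beta(g)c_j/K$. Then (11) holds and there is no noise. The function $v_\beta$ is increasing and concave with $v_\beta(0)=0$, so $\mu_j\le gc_j/K\le g/H$. ∎

## D Proof of Corollary 1

Part 1 follows from (7).

For parts 2 and 3, take $m=\lfloor\kappa H/4\rfloor$ and $g=\min\{1,(1+\kappa/3)\epsilon\}$. For large $H$, we have $m\ge1$, $\Lambda\ge(1-\kappa/3)H\log A$, and $(1-2/H)g>\epsilon$. Note also that $(1-\kappa/3)(1+\kappa)\ge1+\kappa/3$.

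- If $\beta\le0$, apply Theorem 3(c).
- If $\beta>0$ and $\epsilon_\beta\ge(1+\kappa)\epsilon$, then $\Lambda/\beta+\beta\sigma^2/2\ge(1-\kappa/3)\epsilon_\beta\ge g$. Apply Theorem 3(b).
- If $\sigma\sqrt{2H\log A}\ge(1+\kappa)\epsilon$, then $\sigma\sqrt{2\Lambda}\ge(1-\kappa/3)\,\sigma\sqrt{2H\log A}\ge g$. Apply Theorem 3(a). ∎
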